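# What Remains of I-Maximality? Signatures of Claim-Augmented Argumentation Frameworks with Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolving preferences in a well-formed claim-augmented argumentation framework can destroy I-maximality: one claim-extension may properly contain another. In this paper, we ask which patterns of containment can occur. We characterize the realizable families of claim-extensions for the four standard preference reductions under stable, preferred, semi-stable, and stage semantics, for both arbitrary and transitive preferences. The two reductions that can introduce attacks realize every non-empty family of non-empty claim sets. Attack deletion does not, except under stage semantics. With transitive preferences, its preferred and semi-stable families are exactly those satisfying a system of Kraft inequalities, and its stable families are those in which the members below any given member share a claim. Allowing ever shorter preference cycles yields two infinite strict hierarchies, which we also characterize. Stable realizability under attack deletion is NP-complete for arbitrary preferences, but tractable for transitive ones.

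## 1 Introduction

Claim-augmented argumentation frameworks (CAFs) [Dvořák and Woltran, 2020] attach a conclusion to each argument of a Dung framework [Dung, 1995]. In a *well-formed* CAF, the claim of an argument determines whom it attacks. The stable, preferred, semi-stable, and stage claim-extensions of such a framework are *I-maximal*, that is, they form an antichain. This is the only constraint. Up to degenerate cases, well-formed CAFs realize all antichains of claim sets, whereas general CAFs realize all families [Dvořák et al., 2020, 2023].

Bernreiter et al. [2022] added preferences to well-formed CAFs and studied four ways of resolving them [Amgoud and Cayrol, 1998; Amgoud and Vesic, 2014; Kaci et al., 2018]. Their Reduction 3 retains I-maximality except under stage semantics, and the other three lose it. Reduction 1, which deletes attacks on stronger arguments, also makes verification as hard as for general CAFs. None of these findings depends on transitivity of the preferences.

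This suggests that Reduction 1 leaves nothing of well-formedness on the claim level. However, a counterexample to I-maximality shows only that one claim-extension can contain another. A slightly larger pattern already separates the reductions.

**Example 1.** Let $a,a'$ have claim $\alpha$ and let $b,b'$ have claim $\beta$. Both $a$ and $a'$ attack $b$, both $b$ and $b'$ attack $a$, and $a\succ b'$ and $b\succ a'$. Reduction 4 makes all attacks mutual. The stable claim-extensions are then $\{\alpha\}$, $\{\beta\}$, and $\{\alpha,\beta\}$.

No framework of any size produces these three sets under Reduction 1. Suppose one did, and take arguments $x$ and $y$ with claims $\alpha$ and $\beta$ from an extension for $\{\alpha,\beta\}$. The extension for $\{\alpha\}$ attacks $y$, so $x$ attacks $y$ by well-formedness. Likewise, $y$ attacks $x$. Both attacks must have been deleted, which requires $y\succ x$ and $x\succ y$.

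So some part of I-maximality survives attack deletion, and our aim is to identify it exactly. In the terminology of Dunne et al. [2015], we determine the *signatures* of preference-based CAFs. To our knowledge they have not been studied, the closest results being the I-maximality results and the preference-free signatures just mentioned. Recent work on preferences concerns other objects, such as the preferences that explain one labelling of a given graph [Zaninotto et al., 2026] or the completions that uncertain preferences generate [Yuste-Ginel, 2026].

Our main contributions are as follows. Throughout, families are non-empty and consist of non-empty claim sets.

- For Reduction 1 with transitive preferences, a family $\mathbb S$ is realizable under preferred or semi-stable semantics iff
$$\sum_{C\in\mathbb S,\ C\subseteq D}(|D|-|C|)!\ \le\ |D|!\qquad\text{for all } D\in\mathbb S.$$
It is realizable under stable semantics iff, for each $D\in\mathbb S$, the members contained in $D$ have a common claim.

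- We extend both characterizations to preferences without cycles of length at most $g$, for every $g\ge2$. All the resulting signatures are distinct, and they form a single chain. For arbitrary preferences, the pattern of Example 1 is the only obstruction under preferred and semi-stable semantics, while stable semantics is governed by dominating sets in tournaments.

- Reductions 2 and 4 realize all families under all four semantics, and every reduction does so under stage semantics. Transitive preferences suffice here.

- Stable realizability under Reduction 1 is NP-complete for every finite $g$. All other cases considered here are decidable in polynomial time.

## 2 Preliminaries

We follow Bernreiter et al. [2022] and assume an infinite supply of claims.

**Definition 1.** A *preference-based CAF (PCAF)* is a tuple $F=(A,R,\mathrm{cl},\succ)$, where $A$ is a finite set of arguments, $R\subseteq A\times A$ is the attack relation, $\mathrm{cl}$ assigns a claim to each argument, and $\succ$ is an asymmetric relation on $A$. Arguments with the same claim must attack the same arguments (*well-formedness*).

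Let $N(b)=\{\mathrm{cl}(a)\mid (a,b)\in R\}$. Well-formedness says that $(a,b)\in R$ iff $\mathrm{cl}(a)\in N(b)$. Conversely, any choice of sets $N(b)$ defines a well-formed attack relation in this way, and we specify all our frameworks like this.

**Definition 2.** An attack $(a,b)$ is *critical* if $b\succ a$. Each reduction $\mathcal R_i$, $i\in\{1,2,3,4\}$, keeps the non-critical attacks and deletes a critical attack $(a,b)$ whenever $(b,a)\in R$. If $(a,b)$ is critical and $(b,a)\notin R$, then

- $\mathcal R_1$ deletes $(a,b)$;
- $\mathcal R_2$ replaces $(a,b)$ by $(b,a)$;
- $\mathcal R_3$ keeps $(a,b)$;
- $\mathcal R_4$ keeps $(a,b)$ and adds $(b,a)$.

We reserve the word *attack* for $R$ and call the edges of $\mathcal R_i(F)$ *defeats*. A set defeats an argument if one of its elements does. The *range* of a set consists of its elements and the arguments it defeats.

**Definition 3.** A set $S\subseteq A$ is *conflict-free* if it defeats none of its elements. It is *admissible* if, in addition, it defeats every defeater of its elements. The *stable* extensions ($\mathit{stb}$) are the conflict-free sets with range $A$. The *preferred* extensions ($\mathit{prf}$) are the $\subseteq$-maximal admissible sets. The *semi-stable* ($\mathit{sem}$) and *stage* ($\mathit{stg}$) extensions are the admissible and conflict-free sets, respectively, with $\subseteq$-maximal range. For each of these semantics $\sigma$, let
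$$\sigma^i_p(F)=\{\mathrm{cl}(S)\mid S\text{ is a $\sigma$-extension of }\mathcal R_i(F)\}.$$

Stable extensions are semi-stable, and semi-stable extensions are preferred. If a stable extension exists, then the stable, semi-stable, and stage extensions coincide.

We use two results of Bernreiter et al. [2022, Lemma 1 and Proposition 6]. First, for $i\in\{2,3,4\}$, a set is conflict-free in $\mathcal R_i(F)$ iff it contains no attack of $R$. Second, $\sigma^3_p(F)$ is an antichain for $\sigma\in\{\mathit{stb},\mathit{prf},\mathit{sem}\}$.

For $g\in\{2,3,\dots,\infty\}$, let $\mathcal P_g$ be the class of PCAFs in which $\succ$ has no cycle of length at most $g$. Thus $\mathcal P_2$ contains all PCAFs, and $\mathcal P_\infty$ contains those with acyclic preferences. Let $\mathcal P_{tr}\subseteq\mathcal P_\infty$ be the class of PCAFs with transitive preferences.

**Definition 4.** A *family* is a finite non-empty set of finite non-empty claim sets, called its *members*. The *signature* $\Sigma^i_\sigma(\mathcal P)$ is the set of all families of the form $\sigma^i_p(F)$ with $F\in\mathcal P$.

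The two outcomes excluded here are trivial. If $\emptyset$ is a claim-extension, it is the only one, and the empty PCAF realizes this. An empty set of extensions occurs only under stable semantics, where a single self-attacker realizes it. As usual, a realizing framework may use auxiliary claims that occur in no extension.

For a family $\mathbb S$ we write $K=\bigcup\mathbb S$ and $\mathbb S[D]=\{C\in\mathbb S\mid C\subseteq D\}$. The symbol $\subset$ denotes proper inclusion. A listing $C_1,\dots,C_m$ of $\mathbb S$ is *sorted* if $C_i\subset C_j$ implies $i<j$.

## 3 Relaxations of I-Maximality

We first introduce the conditions that will replace I-maximality. A set $C$ of vertices of a digraph is *dominating* if every vertex outside $C$ receives an arc from $C$. Loops count as cycles of length one.

**Definition 5.** Let $g\in\{2,3,\dots,\infty\}$.

- $\mathbf{Dom}_g$ contains the families $\mathbb S$ such that each $D\in\mathbb S$ is the vertex set of a digraph that has no cycle of length at most $g$ and in which every $C\in\mathbb S[D]$ is dominating.
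- $\mathbf{Kr}_g$ contains the families $\mathbb S$ such that each $D\in\mathbb S$ with $|D|\le g$ satisfies
$$\sum_{C\in\mathbb S[D]}(|D|-|C|)!\le|D|!.\tag{1}$$

We write $\mathbf{Anti}$ for the class of antichains and $\mathbf{All}$ for the class of all families.

For $g=2$, the digraphs can be completed to tournaments. Moreover, $\mathbb S\in\mathbf{Kr}_2$ iff $\mathbb S$ does not contain three distinct sets of the form $\{\alpha\},\{\beta\},\{\alpha,\beta\}$. The class $\mathbf{Dom}_\infty$ also has a simple description.

**Lemma 1.** *$\mathbb S\in\mathbf{Dom}_\infty$ iff $\bigcap\mathbb S[D]\ne\emptyset$ for all $D\in\mathbb S$.*

*Proof.* An acyclic digraph has a vertex without incoming arcs, and this vertex lies in every dominating set. Conversely, given $\ell\in\bigcap\mathbb S[D]$, take the star with an arc from $\ell$ to each other claim of $D$. ∎

**Proposition 1.** *The classes form the strict chain*
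$$\mathbf{Anti}\subset\mathbf{Dom}_\infty\subset\dots\subset\mathbf{Dom}_3\subset\mathbf{Dom}_2\subset\mathbf{Kr}_\infty\subset\dots\subset\mathbf{Kr}_3\subset\mathbf{Kr}_2\subset\mathbf{All}.$$

*Proof.* The only inclusion that is not immediate is $\mathbf{Dom}_2\subseteq\mathbf{Kr}_\infty$. Let $D\in\mathbb S\in\mathbf{Dom}_2$ and $d=|D|$, and divide (1) by $d!$.

The members of size $j$ contribute at most $\binom dj(d-j)!/d!=1/j!$. If $\mathbb S[D]$ contains no singleton, the total is thus at most $\sum_{j\ge2}1/j!<1$.

If $\{\alpha\}\in\mathbb S[D]$, then $\alpha$ has arcs to all other vertices. It therefore receives none, and so lies in every member of $\mathbb S[D]$. The members of size $j$ now contribute at most $\binom{d-1}{j-1}(d-j)!/d!\le1/d$, and the total is at most $1$.

For strictness, let $g$ be finite and $|D|=g+1$.

- The family $\{D\}\cup\{D\setminus\{c\}\mid c\in D\}$ requires precisely that every vertex of $D$ receives an arc from another vertex. Hence it lies in $\mathbf{Dom}_g\setminus\mathbf{Dom}_{g+1}$.
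- For $\{D\}\cup\{\{c\}\mid c\in D\}$, the left side of (1) is $|D|!+1$. Hence this family lies in $\mathbf{Kr}_g\setminus\mathbf{Kr}_{g+1}$.
- The family $\{\{\alpha\},\{\beta\},\{\alpha,\beta,\gamma\}\}$ lies in $\mathbf{Kr}_\infty$, since $2+2+1\le6$. It is not in $\mathbf{Dom}_2$, since $\alpha$ and $\beta$ would form a 2-cycle.

The families $\{\{\alpha\},\{\alpha,\beta\}\}$ and $\{\{\alpha\},\{\beta\},\{\alpha,\beta\}\}$ settle the two ends of the chain. ∎

The proof also shows that (1) can fail only if $D$ contains singleton members. The domination conditions, in contrast, restrict families with members of any size.

## 4 Signatures for Reduction 1

Under Reduction 1, a conflict-free set may contain attacks. We record them on the claim level.

**Definition 6.** Let $T$ be conflict-free in $\mathcal R_1(F)$. Its *claim graph* $H_T$ has vertex set $\mathrm{cl}(T)$. It has an arc $d\to c$ iff some $b\in T$ satisfies $\mathrm{cl}(b)=c$ and $d\in N(b)$.

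**Lemma 2.** *If $F\in\mathcal P_g$, then $H_T$ has no cycle of length at most $g$.*

*Proof.* Consider a cycle with arcs $c_{j-1}\to c_j$, with indices taken modulo its length $r$. Choose $b_j\in T$ with claim $c_j$ and $c_{j-1}\in N(b_j)$. By well-formedness, $b_{j-1}$ attacks $b_j$. Since $T$ is conflict-free, $b_j\succ b_{j-1}$. Thus $\succ$ has a cycle of length $r$, and $r>g$. ∎

### 4.1 Stable Semantics

Our constructions here and in Section 5 start from one argument for each member and each of its claims, in the manner of the canonical frameworks of Dvořák et al. [2020, 2023].

**Proposition 2.** *$\Sigma^1_{\mathit{stb}}(\mathcal P_g)=\mathbf{Dom}_g$ for all $g\in\{2,3,\dots,\infty\}$, and $\Sigma^1_{\mathit{stb}}(\mathcal P_{tr})=\mathbf{Dom}_\infty$.*

*Proof. Necessity.* Let $S,T$ be stable extensions with $\mathrm{cl}(S)\subseteq\mathrm{cl}(T)$, and let $c\in\mathrm{cl}(T)\setminus\mathrm{cl}(S)$. An argument $b\in T$ with claim $c$ is not in $S$, so $S$ defeats it. Hence $N(b)$ meets $\mathrm{cl}(S)$. This shows that $\mathrm{cl}(S)$ is dominating in $H_T$, and Lemma 2 gives the cycle condition.

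*Sufficiency for $\mathcal P_g$.* Let $C_1,\dots,C_m$ be a sorted listing of $\mathbb S\in\mathbf{Dom}_g$, with witnessing digraphs $G_1,\dots,G_m$. Let $\mathrm{In}_i(c)$ be the set of in-neighbours of $c$ in $G_i$. For each $c\in C_i$, introduce an argument $a_{i,c}$ with claim $c$, and define

- $N(a_{i,c})=(K\setminus C_i)\cup\mathrm{In}_i(c)$;
- $a_{i,c}\succ a_{j,d}$ iff $i\le j$ and $d\in\mathrm{In}_i(c)$.

Along a cycle of $\succ$ the index is constant, so the cycle is the reverse of a cycle in some $G_i$. The framework therefore lies in $\mathcal P_g$. Its defeats are given by
$$a_{j,d}\text{ defeats }a_{i,c}\iff d\notin C_i,\ \text{ or }\ \big(d\in\mathrm{In}_i(c)\text{ and }j<i\big).\tag{2}$$

For each $p$, let
$$E_p=\{a_{p,c}\mid c\in C_p\}\cup\{a_{i,c}\mid C_p\subset C_i,\ \mathrm{In}_i(c)\cap C_p=\emptyset\}.$$
Since $C_p$ is dominating in $G_i$ whenever $C_p\subset C_i$, we have $\mathrm{cl}(E_p)=C_p$. All indices in $E_p$ are at least $p$, so $E_p$ is conflict-free by (2).

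Let $a_{i,c}\notin E_p$. Either there is some $d\in C_p\setminus C_i$, or $C_p\subset C_i$ and there is some $d\in\mathrm{In}_i(c)\cap C_p$. In both cases $a_{p,d}$ defeats $a_{i,c}$. Thus $E_p$ is stable.

Conversely, let $S$ be stable and let $p$ be the least index occurring in $S$. Conflict-freeness and (2) give $\mathrm{cl}(S)\subseteq C_p$. By (2) again, $S$ defeats no argument $a_{p,c}$. So $S$ contains all of them, and $\mathrm{cl}(S)=C_p$.

*Sufficiency for $\mathcal P_{tr}$.* By Lemma 1, we may take $G_i$ to be a star with centre $\ell_i\in\bigcap\mathbb S[C_i]$. Call the arguments $a_{i,\ell_i}$ *central*. A central argument is preferred to nothing. Keep only those preferences $x\succ y$ in which $y$ is central. No chain $x\succ y\succ z$ remains, so the new relation is transitive.

The attacks restored by this change join non-central arguments with different indices. All non-central arguments of $E_p$ have index $p$, because $\ell_i\in C_p$ whenever $C_p\subset C_i$. Hence $E_p$ is still stable.

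Now let $S$ be stable in the new framework. If all its arguments are central, then $S$ was stable before the change, and $\mathrm{cl}(S)\in\mathbb S$. Otherwise $S$ contains a non-central argument $a_{i,c}$, and so $\mathrm{cl}(S)\subseteq C_i$. Every defeater of an argument $a_{i,e}$ also defeats $a_{i,c}$. Hence $S$ contains all $a_{i,e}$, and $\mathrm{cl}(S)=C_i$. ∎

### 4.2 Preferred and Semi-Stable Semantics

A *word* is a non-empty sequence $u=u_1\cdots u_{|u|}$ of distinct claims. We write $\mathrm{set}(u)$ for the set of its letters and $\mathrm{last}(u)$ for its last letter. Every word is a prefix of itself. A *code* for $\mathbb S$ assigns to each member $D$ a word $w_D$ with $\mathrm{set}(w_D)=D$, such that $w_C$ is not a prefix of $w_D$ for $C\ne D$.

The next lemma is an analogue of Kraft's inequality for prefix codes [Kraft, 1949]. Its proof counts permutations, as in the proof of Sperner's theorem by Lubell [1966].

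**Lemma 3.** *A family has a code iff it lies in $\mathbf{Kr}_\infty$.*

*Proof.* If $C\subseteq D$, then exactly $(|D|-|C|)!$ orderings of $D$ begin with $w_C$. In a code, these sets of orderings are pairwise disjoint, which gives (1).

Conversely, choose the words in order of increasing size. When we reach $D$, inequality (1) shows that at most $|D|!-1$ orderings of $D$ begin with a word chosen earlier. Let $w_D$ be any other ordering. It is not a prefix of an earlier word, since earlier members are distinct from $D$ and no larger. ∎

A word $w$ *fits* a conflict-free set $T$ if $\mathrm{set}(w)=\mathrm{cl}(T)$ and $c$ precedes $d$ in $w$ for every arc $d\to c$ of $H_T$. Such a word exists whenever $T\neq\emptyset$ and $H_T$ is acyclic. The following lemma shows that I-maximality survives as prefix-freeness.

**Lemma 4.** *Let $S,T$ be preferred extensions of $\mathcal R_1(F)$, and let $v$ fit $S$ and $w$ fit $T$. If $v$ is a prefix of $w$, then $S=T$.*

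*Proof.* Let $a,b\in S\cup T$ and suppose that $a$ attacks $b$. We claim that $\mathrm{cl}(a)$ comes strictly after $\mathrm{cl}(b)$ in $w$.

- If $b\in T$, then $\mathrm{cl}(a)\to\mathrm{cl}(b)$ is an arc of $H_T$.
- If $b\in S$ and $\mathrm{cl}(a)\in\mathrm{cl}(S)$, then it is an arc of $H_S$.
- Otherwise $\mathrm{cl}(b)$ occurs in the prefix $v$ and $\mathrm{cl}(a)$ does not.

In each case the claim follows.

Suppose there is a defeat $(a,b)$ inside $S\cup T$, and choose one for which $\mathrm{cl}(a)$ comes as late as possible in $w$. Since $S$ and $T$ are admissible, some $a'\in S\cup T$ defeats $a$. Then $\mathrm{cl}(a')$ comes later still, a contradiction. Thus $S\cup T$ is conflict-free and hence admissible. By maximality, $S=T$. ∎

Conversely, every code can be realized. The self-attacking guards in the construction are a standard device; see, e.g., Dunne et al. [2015].

**Lemma 5.** *If $\mathbb S$ has a code, then some $F\in\mathcal P_{tr}$ satisfies $\mathit{prf}^{\,1}_p(F)=\mathit{sem}^1_p(F)=\mathbb S$.*

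*Proof.* For each prefix $u$ of a code word, introduce an argument $a_u$ with claim $\mathrm{last}(u)$ and *level* $|u|$. For $c\in K$ and $1\le j\le|K|$, introduce a *guard* $z_{c,j}$ of level $j$. Each guard has its own fresh claim, which we denote by the same symbol. Define

- $N(a_u)=(K\setminus\mathrm{set}(u))\cup\{z_{u_j,j}\mid 1\le j\le|u|\}$;
- $N(z_{c,j})=\{c,z_{c,j}\}$;
- $x\succ y$ iff the level of $x$ is smaller than that of $y$.

The relation $\succ$ is transitive. Each guard defeats itself, and the other defeats are exactly the following:

- $a_v$ defeats $a_u$ iff $|v|\le|u|$ and $\mathrm{last}(v)\notin\mathrm{set}(u)$;
- $z_{c,j}$ defeats $a_u$ iff $j\le|u|$ and $u_j=c$;
- $a_v$ defeats $z_{c,j}$ iff $|v|\le j$ and $\mathrm{last}(v)=c$.

For a code word $w$, let $S_w=\{a_u\mid u\text{ is a prefix of }w\}$. Then $\mathrm{cl}(S_w)=\mathrm{set}(w)$.

*Each $S_w$ is admissible.* It is clearly conflict-free. Let $a_u\in S_w$. A guard that defeats $a_u$ has the form $z_{w_j,j}$ and is defeated by $a_{w_1\cdots w_j}$. Suppose $a_v$ defeats $a_u$. Then $\mathrm{set}(v)$ and $\{w_1,\dots,w_{|v|}\}$ have the same size but differ, since only the former contains $\mathrm{last}(v)$. So $w_j\notin\mathrm{set}(v)$ for some $j\le|v|$, and $a_{w_1\cdots w_j}$ defeats $a_v$.

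*Each admissible set $S$ lies in some $S_w$.* The set $S$ contains no guard. Let $L_j$ be the set of claims of the arguments in $S$ of level at most $j$. If there are such arguments and $a_v$ has the largest level among them, then conflict-freeness gives $L_j\subseteq\mathrm{set}(v)$. Hence $|L_j|\le j$ for all $j$.

Let $a_u\in S$ and $j\le|u|$. Since $S$ must defeat $z_{u_j,j}$, we have $u_j\in L_j$. As the sets $L_j$ increase with $j$, it follows that $L_j=\{u_1,\dots,u_j\}$. So $u_j$ is the unique element of $L_j\setminus L_{j-1}$, independently of $u$. All words occurring in $S$ are therefore prefixes of the longest one, which is a prefix of a code word.

*The ranges are incomparable.* Two distinct code words $w,w'$ have a first position $j$ at which they differ, since neither is a prefix of the other. Then $w_j\notin\{w'_1,\dots,w'_j\}$. So $z_{w_j,j}$ lies in the range of $S_w$ but not in that of $S_{w'}$, and symmetrically for $z_{w'_j,j}$.

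It follows that the sets $S_w$ are exactly the preferred extensions and exactly the semi-stable extensions. ∎

**Proposition 3.** *Let $\sigma\in\{\mathit{prf},\mathit{sem}\}$. Then $\Sigma^1_\sigma(\mathcal P_g)=\mathbf{Kr}_g$ for all $g\in\{2,3,\dots,\infty\}$, and $\Sigma^1_\sigma(\mathcal P_{tr})=\mathbf{Kr}_\infty$.*

*Proof.* Let $\mathbb S=\sigma^1_p(F)$ with $F\in\mathcal P_g$. For each member $D$ with $|D|\le g$, choose a $\sigma$-extension with claim set $D$. This extension is preferred. Its claim graph has at most $g$ vertices, so it is acyclic by Lemma 2, and we may choose a fitting word. By Lemma 4, these words form a code for the members of size at most $g$. Lemma 3 then gives $\mathbb S\in\mathbf{Kr}_g$.

For $\mathcal P_{tr}$ and $\mathcal P_\infty$, the converse follows from Lemmas 3 and 5. For finite $g$, we realize the members of size at most $g$ by Lemma 5 and add a block with cyclic preferences for each larger member. This is Lemma 6 in the appendix. ∎

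## 5 Signatures for the Remaining Cases

Reductions 2 and 4 preserve all conflicts, and in this respect they are milder than Reduction 1. Nevertheless, no trace of I-maximality is left.

**Proposition 4.** *$\Sigma^i_\sigma(\mathcal P_{tr})=\mathbf{All}$ for $i\in\{2,4\}$ and $\sigma\in\{\mathit{stb},\mathit{prf},\mathit{sem},\mathit{stg}\}$.*

*Proof.* Given $\mathbb S$, take the arguments $(X,c,t)$ with $c\in X\in\mathbb S$ and $t\in\{0,1\}$. The argument $(X,c,t)$ has claim $c$ and $N(X,c,t)=K\setminus X$. Let $(X,c,t)\succ(Y,d,t')$ iff $X\subset Y$ and $t=t'$. This relation is transitive, and attacks between arguments with different third components are never critical.

For $C\in\mathbb S$, let $E_C=\{(X,c,t)\mid c\in C\subseteq X\}$. This set has claim set $C$ and contains no attack, so it is conflict-free. Let $(Y,d,t)\notin E_C$.

- If there is some $c\in C\setminus Y$, then $(C,c,1-t)$ defeats $(Y,d,t)$.
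- Otherwise $C\subset Y$ and $d\notin C$. For any $c\in C$, the attack from $(Y,d,t)$ to $(C,c,t)$ is critical and has no counterattack in $R$. Both reductions therefore make $(C,c,t)$ defeat $(Y,d,t)$.

Thus $E_C$ is stable.

Let $S\ne\emptyset$ be admissible. Since $S$ contains no attack, $\mathrm{cl}(S)\subseteq X$ for all $(X,c,t)\in S$. Choose a $\subseteq$-minimal member $Y$ that contains $\mathrm{cl}(S)$. No element of $S$ attacks an argument with first component $Y$. By minimality of $Y$, no element of $S$ is preferred to such an argument either. Hence $S$ defeats no argument with first component $Y$.

If $(X,c,t)\in S$ and $d\in Y\setminus X$, then $(Y,d,1-t)$ would be a defeater of $S$ that $S$ does not defeat. So $Y\subseteq X$ for all $(X,c,t)\in S$, which means $S\subseteq E_Y$.

Every admissible set thus lies in one of the stable sets $E_C$. These are therefore exactly the extensions under all four semantics. ∎

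**Proposition 5.** *$\Sigma^3_\sigma(\mathcal P_{tr})=\Sigma^3_\sigma(\mathcal P_2)=\mathbf{Anti}$ for $\sigma\in\{\mathit{stb},\mathit{prf},\mathit{sem}\}$.*

*Proof.* Necessity is the result of Bernreiter et al. recalled in Section 2. Sufficiency holds already without preferences [Dvořák et al., 2020]. Indeed, for an antichain the preference relation in the proof of Proposition 4 is empty. ∎

Under stage semantics, even Reduction 3 is fully expressive.

**Proposition 6.** *$\Sigma^i_{\mathit{stg}}(\mathcal P_{tr})=\mathbf{All}$ for $i\in\{1,2,3,4\}$.*

*Proof.* Let $C_1,\dots,C_m$ be a sorted listing of $\mathbb S$. For $c\in C_j$, introduce an argument $a_{j,c}$ with claim $c$. Add arguments $y_c$ for $c\in K$ and $z_r$ for $1\le r\le m$, all with the same fresh claim $\omega$. Define

- $N(a_{j,c})=(K\setminus C_j)\cup\{\omega\}$, $\ N(y_c)=\{c,\omega\}$, and $N(z_r)=K\cup\{\omega\}$;
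- $z_r\succ a_{j,c}$ iff $r<j$, with no other preferences.

The relation $\succ$ is transitive, and every critical attack has a counterattack. So all four reductions just delete the attacks $(a_{j,c},z_r)$ with $r<j$.

The set $E_p=\{a_{j,c}\mid c\in C_p\subseteq C_j\}$ is conflict-free and has claim set $C_p$. Its range is
$$\{a_{j,c}\mid C_p\not\subseteq C_j\text{ or }c\in C_p\}\ \cup\ \{y_c\mid c\in C_p\}\ \cup\ \{z_r\mid r\ge p\}.$$
For $p<q$, the ranges of $E_p$ and $E_q$ are incomparable, as witnessed by $z_p$ and by $y_c$ for any $c\in C_q\setminus C_p$.

Let $S$ be conflict-free. It consists of arguments $a_{j,c}$ with $\mathrm{cl}(S)\subseteq C_j$. Let $p$ be the least index with $\mathrm{cl}(S)\subseteq C_p$. Then the range of $S$ lies in the range of $E_p$. Indeed, all indices in $S$ are at least $p$, all its claims lie in $C_p$, and $S$ defeats $a_{j,c}$ only if $C_p\not\subseteq C_j$.

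Consequently, each $E_p$ is a stage extension. Moreover, every stage extension has the same range as some $E_p$, and the arguments $y_c$ show that its claim set is $C_p$. ∎

Table 1 collects our characterizations. By Proposition 1, every family that is stable under Reduction 1 for arbitrary preferences is preferred under Reduction 1 for some transitive ones.

| Reduction and preferences | $\mathit{stb}$ | $\mathit{prf}$ / $\mathit{sem}$ | $\mathit{stg}$ |
|---|---|---|---|
| $i=3$, transitive or arbitrary | $\mathbf{Anti}$ | $\mathbf{Anti}$ | $\mathbf{All}$ |
| $i=1$, transitive or acyclic | $\mathbf{Dom}_\infty$ | $\mathbf{Kr}_\infty$ | $\mathbf{All}$ |
| $i=1$, no cycle of length $\le g$ | $\mathbf{Dom}_g$ | $\mathbf{Kr}_g$ | $\mathbf{All}$ |
| $i=1$, arbitrary | $\mathbf{Dom}_2$ | $\mathbf{Kr}_2$ | $\mathbf{All}$ |
| $i\in\{2,4\}$, transitive or arbitrary | $\mathbf{All}$ | $\mathbf{All}$ | $\mathbf{All}$ |

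*Table 1: Signatures of PCAFs.*

## 6 Computational Complexity

The *realizability problem* for a signature asks whether an explicitly listed family belongs to it. All our realizing frameworks have size polynomial in that of the family.

Membership in $\mathbf{Anti}$ and in $\mathbf{Kr}_g$ can be tested in polynomial time directly from the definitions. Lemma 1 gives such a test for $\mathbf{Dom}_\infty$. The remaining classes are those defined by the existence of digraphs without short cycles. We show that this existential quantifier cannot be replaced by an efficient test unless P = NP.

We use a result of Guruswami and Lee [2018]. For every fixed $r\ge2$, it is NP-hard to distinguish the following two cases for a hypergraph $(V,\mathcal E)$:

- (a) some $r$-colouring of $V$ gives every edge all $r$ colours;
- (b) every $r$-colouring of $V$ leaves some edge monochromatic.

**Proposition 7.** *For every fixed finite $g\ge2$, realizability for $\Sigma^1_{\mathit{stb}}(\mathcal P_g)$ is NP-complete. For all other signatures in Table 1, it is in P.*

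*Proof.* It remains to treat $\mathbf{Dom}_g$ for finite $g$. Membership in NP follows by guessing the digraphs.

For hardness, let $r=g+1$. Given $(V,\mathcal E)$, take a set $P=\{p_j\mid j\in\mathbb Z_r\}$ of fresh claims, and let
$$D=V\cup P,\qquad \mathbb S=\mathcal E\cup\{P,D\}.$$

In case (a), let $\chi\colon V\to\mathbb Z_r$ be such a colouring, and extend it by $\chi(p_j)=j$. Draw an arc $u\to v$ iff $\chi(v)=\chi(u)+1$. Every cycle has length divisible by $r$, and hence greater than $g$. Every member of $\mathbb S$ contains all colours, so it is dominating in every induced subgraph that contains it. Thus $\mathbb S\in\mathbf{Dom}_g$.

In case (b), suppose that $D$ carries a digraph as in Definition 5. Since $P$ is dominating, we can colour each $v\in V$ with some $j$ such that $p_j\to v$. Some edge $e$ is monochromatic, say with colour $j$. There are no 2-cycles, so no vertex of $e$ has an arc to $p_j$. Hence $e$ is not dominating, a contradiction. ∎

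## 7 Conclusion

We have determined which families of claim-extensions can arise when preferences are resolved in a well-formed CAF, for the four semantics that are I-maximal in the absence of preferences. The results refine the picture given by Bernreiter et al. [2022, 2024] in three ways.

1. The three reductions that lose I-maximality do so to different degrees. Reductions 2 and 4 lose it entirely. Reduction 1 retains a domination condition under stable semantics and a system of Kraft inequalities under preferred and semi-stable semantics.
2. For these three semantics, expressiveness does not follow the complexity of verification. Reduction 1 has the hardest verification problem, yet it is strictly less expressive than Reductions 2 and 4.
3. Transitivity matters for Reduction 1. Each shorter cycle length that is permitted makes new families realizable, and stable realizability passes from P to NP-complete.

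One direction for future work is to bound the number of preference levels. Our transitive construction for stable semantics needs only two, while that of Lemma 5 uses up to one level per claim. Other directions are naive semantics, which is not I-maximal even without preferences, and the signatures of the PCAFs that arise from particular structured formalisms.

## A Proofs for Section 4

The following lemma completes the proof of Proposition 3.

**Lemma 6.** *Let $g\ge2$ be finite and $\mathbb S\in\mathbf{Kr}_g$. Then some $F\in\mathcal P_g$ satisfies $\mathit{prf}^{\,1}_p(F)=\mathit{sem}^1_p(F)=\mathbb S$.*

*Proof.* Call a member *small* if it has at most $g$ claims, and *large* otherwise. The small members have a code by Lemma 3. Let $F_0$ be the framework of Lemma 5 for this code, built with $K=\bigcup\mathbb S$. If there are no small members, let $F_0$ be empty.

*Construction.* Arrange the claims of each large member $D$ in a directed cycle, and let $\pi_D(d)$ be the predecessor of $d$. Add a *block* $B_D=\{b_{D,d}\mid d\in D\}$, where $b_{D,d}$ has claim $d$. Also add guards $y_{D,d}$ for $d\in D$, each with its own fresh claim. Let
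$$N(b_{D,d})=(K\setminus D)\cup\{\pi_D(d)\}\cup\{y_{D,e}\mid e\in D\},\qquad N(y_{D,d})=\{d,y_{D,d}\}.$$

Call the arguments $a_u$ and $b_{D,d}$ *regular*, with *scopes* $\mathrm{sc}(a_u)=\mathrm{set}(u)$ and $\mathrm{sc}(b_{D,d})=D$. Every regular argument $x$ satisfies $K\setminus\mathrm{sc}(x)\subseteq N(x)$. Keep the preferences of $F_0$ and add the following:

1. $b_{D,d}\succ b_{D,\pi_D(d)}$;
2. $x\succ b_{D,d}$ if $x$ is regular, $\mathrm{sc}(x)\subset D$, and $\pi_D(d)\notin\mathrm{sc}(x)$;
3. $y_{D,d}\succ x$ for every regular $x\ne b_{D,d}$;
4. $z_{c,j}\succ b_{D,d}$ for all guards $z_{c,j}$ and all block arguments $b_{D,d}$.

Nothing is preferred to a guard $y_{D,d}$. No block argument is preferred to an argument of $F_0$, and the preferences of $F_0$ are acyclic. A preference cycle therefore consists of block arguments. Rule 2 strictly enlarges the scope, so the cycle uses only rule 1 and has length $|D|>g$ for some large $D$. Hence $F\in\mathcal P_g$.

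*Two facts about defeats.* Let $D$ be large and let $x$ be regular.

**(i)** If $D\not\subseteq\mathrm{sc}(x)$, then $B_D$ defeats $x$.

Each $b_{D,d}$ with $d\in D\setminus\mathrm{sc}(x)$ attacks $x$, and only rule 2 can make this attack critical. If $\mathrm{sc}(x)\not\subseteq D$, that rule does not apply. Otherwise $\mathrm{sc}(x)$ is a non-empty proper subset of the cycle $D$, and we can choose $d\notin\mathrm{sc}(x)$ with $\pi_D(d)\in\mathrm{sc}(x)$.

**(ii)** If $\mathrm{sc}(x)\subset D$ and $b_{D,d}$ defeats $x$, then $\pi_D(d)\in\mathrm{sc}(x)$. Moreover, every regular argument with claim $\pi_D(d)$ and scope properly contained in $D$ defeats $b_{D,d}$.

The first part follows from rule 2. The second holds because $b_{D,d}$ is preferred only to block arguments whose scope contains $D$.

*The sets $S_w$ remain admissible.* Defeats within $F_0$ are unchanged, so it suffices to consider an argument $b_{D,d}$ that defeats some $a_u\in S_w$. If $\mathrm{set}(u)\not\subseteq D$, then $S_w$ contains an argument with a claim outside $D$, and this argument defeats $b_{D,d}$. Otherwise $\mathrm{set}(u)\subset D$, since $|u|\le g<|D|$. By (ii), some prefix $v$ of $u$ ends in $\pi_D(d)$, and $a_v\in S_w$ defeats $b_{D,d}$.

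*Each block $B_D$ is admissible.* It is conflict-free by rule 1. The only guards that attack it are the $y_{D,e}$, and $b_{D,e}$ defeats $y_{D,e}$. Let $x\notin B_D$ be a regular argument that defeats an element of $B_D$. If $D\not\subseteq\mathrm{sc}(x)$, then (i) applies. Otherwise $x=b_{X,e}$ with $D\subset X$. By (ii), applied to the large member $X$, we have $\pi_X(e)\in D$, and $b_{D,\pi_X(e)}$ defeats $x$.

*These are all the maximal admissible sets.* Let $S$ be admissible. It contains no guard, since guards defeat themselves.

Suppose $S$ meets $B_D$. Then $S$ must defeat every $y_{D,e}$, so $B_D\subseteq S$ by rule 3. By (i), $B_D$ defeats every $a_u$, and of any two distinct blocks at least one defeats the other. As $S$ contains every block that it meets, $S=B_D$.

If $S$ meets no block, then it is admissible in $\mathcal R_1(F_0)$. By the proof of Lemma 5, it is empty or lies in some $S_w$.

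*The ranges are incomparable.* Among the sets $S_w$ and $B_D$, only $B_D$ has the guards $y_{D,d}$ in its range. By rule 4, no block has a guard $z_{c,j}$ in its range, whereas $S_w$ defeats $z_{w_1,1}$. Distinct sets $S_w$ have incomparable ranges as in Lemma 5.

The sets $S_w$ and $B_D$ are therefore exactly the preferred extensions and exactly the semi-stable extensions. Their claim sets are the members of $\mathbb S$. ∎
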